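# A Sharp Analysis of Mask Edges in Mixed Sample Data Augmentation: A Spectral Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

The masks of mixed sample data augmentation (MSDA) differ at their edges: CutMix has a sharp edge, HMix a fainter one, and GMix none. We determine how the edge affects test error for least squares without weight decay, on periodic Gaussian images with $\gamma$ pixels per training sample. Each of these masks has an exponent $\kappa$. It equals $2$ for CutMix and HMix, and $2+\alpha$ for GMix with a $\mathrm{Beta}(\alpha,\alpha)$ ratio.

For images with power spectrum $|\omega|^{-p}$, the error caused by label noise vanishes when $p>2\kappa$. When $p<2\kappa$, it converges to an explicit positive limit that does not depend on $p$. For noise variance $\sigma^2$ and large $\gamma$, this limit is asymptotic to $\kappa\sigma^2/\gamma$. Rotating the CutMix box by a random angle lowers $\kappa$ to $3/2$, and no cut-and-paste mask of finite expected perimeter does better. At the other extreme, GMix with a fixed ratio has a risk curve with infinitely many peaks of unbounded height.

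## 1 Introduction

MSDA trains a model on images assembled from two samples through a mask. Mixup [2] uses a constant mask, and CutMix [3] uses a box. The box leaves a seam that no real image has, and later designs remove it [1, 4]. Park, Yun and Chun [1] describe a mask $M$ by its regularization coefficients $a_{jl}=\mathbb E[(1-M_j)(1-M_l)]$. They introduce HMix, which lowers the jump at the seam, and GMix, which replaces the box by a Gaussian bump. Judged by the values of $a_{jl}$, both lie between Mixup and CutMix. However, the *eigenvalues* of $(a_{jl})$ decay very differently with and without an edge. *Does the seam itself regularize, and if so, which edge is best?*

Existing analyses do not decide this. Taylor expansions of the loss [1, 5, 6] identify a regularizer but not the test error of its minimizer. Oh and Yun [7, 8] study binary masks in classification models without edge geometry. The closest work treats general augmentations in regression. Lin et al. [9] bound the risk by comparing the data-dependent penalty with its mean. Morisset, Durmus and Hardy [10] obtain exact asymptotics when the per-sample penalty matrix has bounded variance in Frobenius norm, and their formula also contains only its mean. For a box mask on $d$ white-noise pixels, that variance has order $d^2$, while the mean is a multiple of the identity whatever the shape of the mask. Other work studies how augmentation and dependent designs move or multiply risk peaks [11, 12].

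In this paper, we keep the randomness of the penalty and compute the risk exactly, with no bound on the condition number of the data (Theorem 1). We prove a phase transition that compares the roughness of the mask with that of the images (Theorem 2). We then locate the transition for the masks of [1] (Theorem 3) and show that a randomly rotated box is optimal (Theorem 4).

Several ideas are borrowed. Our formula resembles the eigenlearning formula for kernel regression [13], with the mask in place of the kernel and $\gamma$ in place of the sample size. The passage from a power-law spectrum to its exponent follows Mallinar et al. [14]. The proofs use leave-one-out analysis [16] and a decomposition of the sphere in the style of [17]. The $|k|^{-3}$ spectrum of an isotropic edge is Porod's law [18], and the mechanism behind Theorem 2 is known in signal processing as spectral leakage [19]. Rotating masks has been suggested empirically [20].

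## 2 A Spectral Framework for MSDA

In this section, we define the model and the spectrum of a mask. Images have $d=N^2$ pixels, indexed by $\mathbb Z_N^2$. We draw $m$ independent samples
$$x_i\sim\mathcal N(0,\Sigma),\qquad y_i=x_i^\top\theta_*+\sigma\varepsilon_i,$$
where $\Sigma\succ0$ and the $\varepsilon_i$ are independent standard Gaussians. We subtract the sample means from inputs and labels. Limits are taken as $N,m\to\infty$ with $d/m\to\gamma\in(0,\infty)$.

A *mask* is a random real function $M$ on the torus $\mathbb R^2/\mathbb Z^2$ with $\mathbb E\int M^2<\infty$. Its law is translation invariant and does not depend on $N$. Its ratio is $\lambda=\int M$, and $M_j$ is its average over pixel $j$. The estimator $\hat\theta$ minimizes the exact MSDA loss
$$L(\theta)=\frac1{m^2}\sum_{i,i'}\mathbb E_M\Big(\lambda y_i+(1-\lambda)y_{i'}-\theta^\top\big(M\odot x_i+(1-M)\odot x_{i'}\big)\Big)^2 .$$

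**Remark 1.** Masks wrap around the image border. This makes the assumption $\mathbb E[M\mid\lambda]=\lambda\vec1$ of [1] hold exactly.

The *spectrum* of the mask is
$$\mu_k=\mathbb E|\widehat M(k)|^2+\mathbb E|\widehat{1-M}(k)|^2,\qquad k\in\mathbb Z^2 .$$
Thus $\mu_0=\mathbb E[\lambda^2+(1-\lambda)^2]\ge\frac12$, and $\mu_k=2\mathbb E|\widehat M(k)|^2$ for $k\ne0$. Define $\mu_{k,N}$ in the same way from the discrete Fourier coefficients of $(M_j)$, representing frequencies in $[-N/2,N/2)^2$. Translation invariance makes distinct Fourier coefficients orthogonal in expectation. Hence, with $\operatorname{sinc}x=\sin x/x$,
$$\mu_{k,N}=\sum_{l\equiv k\ (\mathrm{mod}\ N)}\mu_l\,\operatorname{sinc}^2(\pi l_1/N)\operatorname{sinc}^2(\pi l_2/N).\tag{1}$$
In particular, $\mu_{0,N}=\mu_0$, $\mu_{k,N}\ge(2/\pi)^4\mu_k$, and $\mu_{\cdot,N}\to\mu$ in $\ell^1$.

**Remark 2.** For Mixup only $\mu_0$ is nonzero, and $L$ is a multiple of the unaugmented loss, as observed in [6]. We assume throughout that infinitely many $\mu_k$ are positive. This holds for every binary mask that is nonconstant with positive probability.

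**Notations.** Let $B_{jl}=\mathbb E[M_jM_l+(1-M_j)(1-M_l)]$, which equals $2\mathbb E_\lambda a_{jl}$ when $\mathbb E\lambda=\frac12$. The matrix $B$ has eigenvalues $d\mu_{k,N}$ and diagonal entries $\beta=\sum_k\mu_{k,N}$. Let $D_k=\operatorname{diag}(e^{2\pi\mathrm i k\cdot j/N})_j$ and $\langle k\rangle=(1+|k|^2)^{1/2}$.

The excess risk is $\mathcal E(\theta)=\|\theta-\theta_*\|_\Sigma^2$, where $\|u\|_\Sigma^2=u^*\Sigma u$. The *noise risk* $\mathcal E_{\rm noise}$ is the value of $\mathcal E(\hat\theta)$ when $\theta_*=0$. Since $\hat\theta$ is linear in the labels, it measures the part of $\hat\theta$ produced by label noise for any $\theta_*$.

## 3 An Exact Description of the Test Error

**From an MSDA loss to modulated copies of the data.** Each nonzero frequency of the mask adds a modulated copy of the training set, labelled zero.

**Lemma 1.**
$$L(\theta)=\frac1m\sum_{i=1}^m\sum_{k\in\mathbb Z_N^2}\mu_{k,N}\,\big|y_i1_{k=0}-x_i^\top D_k\theta\big|^2 .$$

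*Proof.* Centering removes the cross term between $i$ and $i'$. Write $\operatorname{diag}(M)=\sum_kc_kD_k$, so that $c_0=\lambda$. Then
$$\lambda y_i-\theta^\top(M\odot x_i)=\sum_kc_k\,(y_i1_{k=0}-x_i^\top D_k\theta).$$
The $c_k$ are orthogonal in expectation. Adding the same expansion for $1-M$ gives the claim. ∎

A mixed image has covariance $\Sigma\odot B=\sum_k\mu_{k,N}D_k^*\Sigma D_k$. For independent pixels this equals $\beta\Sigma$. For smooth images, the seam can add variance in directions where clean images have very little.

**Definition.** The seams are *invisible* if $\Sigma$ has an orthonormal eigenbasis $(u_a)$ in $\mathbb C^d$, with eigenvalues $s_a$, such that for every $\eta>0$,
$$\#\{a:\ u_a^*(\Sigma\odot B)u_a>(1+\eta)\beta s_a\}=o(d).$$

Let $\tau>0$ be the unique solution of $\sum_k\mu_k/(\mu_k+\tau)=\gamma$, and put
$$h_k=\frac{\mu_k}{\mu_k+\tau},\qquad h_{k,N}=\frac{\mu_{k,N}}{\mu_{k,N}+\tau},\qquad \mathcal V(\gamma)=\frac{h_0^2}{\sum_kh_k(1-h_k)} .$$
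Finally, let $e_0(\theta)=\sigma^2+\mathcal E(\theta)$, and let $e_k(\theta)=\|D_k\theta\|_\Sigma^2$ for $k\ne0$.

**Theorem 1.** *Suppose that the seams are invisible and $\|\theta_*\|_\Sigma$ is bounded. Let $\bar\theta$ minimize $\sum_kh_{k,N}e_k(\theta)$. Then $\hat\theta$ is unique with probability tending to one, and*
$$\mathcal E(\hat\theta)=\mathcal E(\bar\theta)+\frac{\sum_kh_{k,N}^2\,e_k(\bar\theta)}{\sum_kh_k(1-h_k)}+o_P(1).$$
*In particular, $\mathcal E(\hat\theta)\ge\sigma^2\mathcal V(\gamma)-o_P(1)$, and $\mathcal E_{\rm noise}\to\sigma^2\mathcal V(\gamma)$ in probability.*

*Proof outline of Theorem 1.* Invisibility lets us whiten the data while changing the matrices $D_k$ appreciably in only $o(d)$ directions. The Hessian is then bounded away from zero, and deleting one sample gives a system that is diagonal in $k$. Appendix A contains the proof.

*When does a mask remove label noise?* The limit $\mathcal V(\gamma)$ is positive and does not depend on $\Sigma$, so the noise can disappear only if the seams are visible. We say that images have *exponent* $p\ge0$ if $\Sigma$ is translation invariant, $\Sigma_{jj}=1$, and the eigenvalue at frequency $\omega$ is proportional to $\langle\omega\rangle^{-p}$.

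**Theorem 2.** *Let the images have exponent $p$, and let $\kappa>1$.*

*(a) If $\sum_{|k_1|,|k_2|\ge K}\mu_k=O(K^{2-2\kappa})$ and $p<2\kappa$, then the seams are invisible. Hence $\mathcal E_{\rm noise}\to\sigma^2\mathcal V(\gamma)$ in probability.*

*(b) If $\mu_k\ge c\langle k\rangle^{-2\kappa}$ for some $c>0$ and all $k$, and $p>2\kappa$, then $\mathcal E_{\rm noise}=O_P(m^{2\kappa/p-1})$. If $\|\theta_*\|_1$ is also bounded, then*
$$\mathcal E(\hat\theta)\le8\|\theta_*\|_1^2\sum_{k\ne0}\mu_k+o_P(1).$$

*Proof outline of Theorem 2.* Mixing convolves the image spectrum with the mask spectrum. At a typical frequency these have sizes $N^{-p}$ and $N^{-2\kappa}$, and the larger one determines the regime. Appendix B contains the proof.

**Summary.** A mask that is rougher than the images removes label noise. A mask that is smoother leaves an amount determined by $\gamma$ and the eigenvalues of its regularization coefficients.

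## 4 Comparison of Different Masks: The Role of Edges

We now compute $\kappa$ for concrete designs. Unless stated otherwise, $\lambda\sim\mathrm{Beta}(\alpha,\alpha)$, and the position of the mask is uniform.

- **CutMix** is $0$ on an axis-parallel square of area $1-\lambda$, and $1$ elsewhere.
- **HMix**, with $0<r\le1$, is $0$ on such a square of area $r(1-\lambda)$, and $\lambda/(1-r(1-\lambda))$ elsewhere.
- **GMix** has $1-M(u)=\frac12\sum_{l\in\mathbb Z^2}\exp\big(-\frac{\pi|u-u_0+l|^2}{2(1-\lambda)}\big)$. This is the bump of [1], periodized and halved so that $\int M=\lambda$.
- **Rotated CutMix** pastes a square of area $\min(\lambda,1-\lambda)$, at a uniform angle, from the image with the smaller share. Such a square does not overlap itself on the torus.

The *$q$-dilution* of a mask uses it with probability $q\in(0,1]$ and uses Mixup otherwise. Stochastic Mixup & CutMix in [1] is a dilution of CutMix.

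**Theorem 3.** *Each mask below, and each of its dilutions, satisfies both spectral hypotheses of Theorem 2 with the stated $\kappa$. Moreover, $\gamma\mathcal V(\gamma)\to\kappa$ as $\gamma\to\infty$.*

| Mask | $\kappa$ | Noise persists | Noise vanishes |
|---|---|---|---|
| Rotated CutMix | $3/2$ | $p<3$ | $p>3$ |
| CutMix, HMix | $2$ | $p<4$ | $p>4$ |
| GMix | $2+\alpha$ | $p<4+2\alpha$ | $p>4+2\alpha$ |

*For GMix with a fixed ratio $\lambda\in(0,1)$, the seams are invisible for every $p$, and*
$$\lim_{\Gamma\to\infty}\frac1\Gamma\int_0^\Gamma\mathcal V(\gamma)\,d\gamma=4(1-\lambda),\qquad\liminf_{\gamma\to\infty}\mathcal V(\gamma)=0,\qquad\limsup_{\gamma\to\infty}\mathcal V(\gamma)=\infty .$$

*Proof outline of Theorem 3.* Axis-parallel edges give $\mu_k\asymp\langle k_1\rangle^{-2}\langle k_2\rangle^{-2}$, which concentrates their energy near two lines. Rotation spreads it over all directions. The peaks for GMix come from long gaps between sums of two squares. Appendix C contains the proof.

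Thus HMix has the exponent of CutMix however small $r$ is, while GMix has a strictly larger one. The rotated box has the best possible threshold and constant.

**Theorem 4.** *Let $M$ take values in $[0,1]$ and have finite expected total variation (for a binary mask, finite expected perimeter). Then its seams are invisible for every $p<3$, and*
$$\int_0^\Gamma\mathcal V(\gamma)\,d\gamma\ge\tfrac32\log\Gamma-O(1).$$
*In particular, $\limsup_{\gamma\to\infty}\gamma\mathcal V(\gamma)\ge3/2$.*

*Proof outline of Theorem 4.* The integral equals $\log(1/\tau)+O(1)$, and the perimeter bounds $\tau$ from above. Appendix D contains the proof.

**Scenario 1: Smooth images.** Let $3<p<4$ and $\|\theta_*\|_1\le1$. For a mask with values in $[0,1]$, we have $\sum_k\mu_k\le1$. Hence $\tau\le1/\gamma$, $h_0\ge\gamma/(\gamma+2)$, and $\mathcal V\ge h_0^2/\gamma$. Therefore CutMix, HMix and their dilutions, with *any* fixed hyper-parameters, satisfy
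$$\mathcal E(\hat\theta)\ge\frac{\sigma^2\gamma}{(\gamma+2)^2}-o_P(1).$$
The $q$-dilution of Rotated CutMix has $\sum_{k\ne0}\mu_k=2q\,\mathbb E[\lambda(1-\lambda)]\le q/2$. Theorem 2(b) gives $\mathcal E(\hat\theta)\le4q+o_P(1)$. Rotating the box therefore replaces a positive error floor by an arbitrarily small total risk, at every $\gamma$.

**Scenario 2: Rough images.** The range $p<3$ contains white noise and the value $p\approx2$ reported for natural images [21]. Here, as $\gamma\to\infty$, the noise risks of Rotated CutMix, CutMix and GMix approach the proportions $\frac32:2:(2+\alpha)$. For $\Sigma=I$ and $\gamma>1$, unaugmented minimum-norm least squares has limiting noise risk $\sigma^2/(\gamma-1)$ [15]. On such data, CutMix removes the divergence at $\gamma=1$, but asymptotically doubles the noise risk for large $\gamma$.

## 5 Conclusion

One exponent of the mask determines both when label noise is removed and how much remains otherwise. Smoothing the CutMix edge as in GMix raises this exponent, lowering the jump leaves it unchanged, and random rotation makes it optimal.

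These results concern exact minimizers of a linear model. We report no experiments and make no claim about the deep-network gains in [1]. Explicit regularization also matters: for $\Sigma=I$, equation (8) below covers fixed weight decay and gives noise risk asymptotic to $\sigma^2/\gamma$ for every mask. The critical case $p=2\kappa$ and masks clipped at the image border remain open.

# Appendix

By Lemma 1, the loss depends only on the scatter matrix of the centered pairs $(x_i,y_i)$. For Gaussian data, this matrix has the same law as that of $n=m-1$ independent uncentered pairs. We work with these $n$ pairs from now on.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms. "With high probability" means with probability tending to one. We use the Efron–Stein inequality in the form $\operatorname{Var}F\le\sum_i\mathbb E|F-F_i|^2$, where $F_i$ does not depend on sample $i$.

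## A Proof of Theorem 1

### A.1 Whitening

Let $w_k=\mu_{k,N}/\beta$. These weights are symmetric, sum to one, and converge in $\ell^1$ to $w_k^\infty=\mu_k/\sum_l\mu_l$. For a family of matrices $(F_k)$, let $\mathbf F$ be the vertical stack of the matrices $\sqrt{w_k}F_k$. Define
$$T_k=\Sigma^{1/2}D_k\Sigma^{-1/2},\qquad P=(\mathbf T^*\mathbf T)^{1/2},\qquad R_k=T_kP^{-1}.$$
The matrix $P$ is real and positive definite, and $R_{-k}=\overline{R_k}$. Both $\mathbf R$ and $\mathbf D$ are isometries.

**Lemma 2.** $\|\mathbf R-\mathbf D\|_F^2=o(d)$.

*Proof.* The matrix $W_{ab}=\sum_kw_k|u_b^*D_ku_a|^2$ is symmetric, and its rows sum to one. By invisibility, there is a sequence $\eta_N\to0$ such that
$$\sum_bW_{ab}\,s_b/s_a\le1+\eta_N$$
for all but $o(d)$ indices $a$. Call these indices good.

Let $\psi(x)=(x-1)/(x+1)$. For $x>0$ we have $|\psi(x)|\le1$, $\psi(1/x)=-\psi(x)$, and
$$(\sqrt x-1)^2\le\frac{(x-1)^2}{x+1}=x-1-2\psi(x).$$
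Symmetry gives $\sum_{a,b}W_{ab}\psi(s_b/s_a)=0$. Therefore
$$\sum_{a\text{ good}}\|(\mathbf T-\mathbf D)u_a\|^2=\sum_{a\text{ good}}\sum_bW_{ab}\big(\sqrt{s_b/s_a}-1\big)^2\le\eta_Nd+2\#\{a\text{ not good}\}=o(d).$$

Hence, for some $\zeta_N\to0$, the map $\mathbf T-\mathbf D$ has norm at most $\zeta_N$ on a subspace of codimension $o(d)$. Since $\|Pv\|=\|\mathbf Tv\|$, the min–max principle puts all but $o(d)$ eigenvalues of $P$ within $\zeta_N$ of $1$. On the corresponding spectral subspace, $\mathbf R-\mathbf T=\mathbf R(I-P)$ has norm at most $\zeta_N$. Thus $\mathbf R-\mathbf D$ has norm at most $2\zeta_N$ on the intersection of these two subspaces, and at most $2$ everywhere. ∎

Write $x_i=\Sigma^{1/2}z_i$, $b=\Sigma^{1/2}\theta_*$ and $v=P\Sigma^{1/2}\theta$. Define
$$A_iv=\big(\sqrt{w_k}\,z_i^\top R_kv\big)_k,\qquad Y_i=\big(\sqrt{w_0}\,y_i1_{k=0}\big)_k .$$
Up to a positive factor, the loss is $\frac1n\sum_i\|Y_i-A_iv\|^2$. In these coordinates,
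$$\mathcal E(v)=\|R_0v-b\|^2,\qquad e_k(v)=\|R_kv\|^2\quad(k\ne0).$$
The matrix $S=\frac1n\sum_iA_i^*A_i$ is real, and $\mathbb ES=I$.

For a fixed real unit vector $v$, the variable $\|A_iv\|^2$ is a nonnegative Gaussian quadratic form of mean one. Its subexponential norm is therefore bounded by an absolute constant.

### A.2 The smallest eigenvalue

**Lemma 3.** *There is $c>0$ such that $S\succeq cI$ with high probability.*

*Proof.* Bernstein's inequality and a $1/4$-net give constants $C_0\ge1$ and $\delta,c_0>0$ with two properties. First, $\|S\|\le C_0^2$ with high probability. Second, for any fixed subspace $U$ of dimension at most $\delta n$, with probability at least $1-2e^{-c_0n}$,
$$\|S^{1/2}v\|\ge\tfrac12\|v\|\quad\text{for all }v\in U.\tag{2}$$

Choose a finite symmetric set $\mathcal K$ of $K>\gamma$ frequencies with $w_k^\infty>0$. Let $\mathcal P$ be the $K$-dimensional space of real trigonometric polynomials with these frequencies, with the $L^2$ norm. For $\phi\in\mathcal P$, define the real matrices
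$$R_\phi=\sum_k\hat\phi(k)R_k,\qquad D_\phi=\operatorname{diag}(\phi(j/N))_j.$$
Uniformly over unit $\phi$, we have $\|R_\phi\|=O(1)$ and $\|R_\phi-D_\phi\|_F^2=o(d)$.

There is $t>0$ such that, for large $N$, every unit $\phi$ satisfies $|\phi(j/N)|\le2t$ at no more than $\delta n/2$ pixels. Otherwise, compactness of the unit sphere and weak convergence of the grid measures would give a nonzero trigonometric polynomial vanishing on a set of positive measure. By Mirsky's inequality, $R_\phi$ then has at most $\delta n$ singular values not exceeding $t$. Let $U_\phi$ be the span of their right singular vectors.

Set $\eta=t/(16C_0)$. We split the unit sphere of $\mathbb R^d$ into two deterministic sets.

*Case 1: $\|R_\phi v\|\le\eta$ for some unit $\phi$.* Then $\|R_{\phi'}v\|\le2\eta$ for some $\phi'$ in a finite net whose size does not depend on $N$. Hence $v$ is within $2\eta/t=1/(8C_0)$ of $U_{\phi'}$. We apply (2) to these finitely many subspaces. With high probability, all such $v$ satisfy
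$$\|S^{1/2}v\|\ge\tfrac12\cdot\tfrac78-\tfrac18>\tfrac14 .$$

*Case 2: $\|R_\phi v\|>\eta$ for every unit $\phi$.* Take an orthonormal basis $(\phi_l)$ of $\mathcal P$. The Gaussian vector $(z_i^\top R_{\phi_l}v)_{l\le K}$ has covariance at least $\eta^2I$, and its squared norm is $\sum_{k\in\mathcal K}|z_i^\top R_kv|^2$. So $v^\top Sv$ stochastically dominates a fixed positive multiple of $\chi^2_{Kn}/n$. Consequently,
$$\mathbb P(\|S^{1/2}v\|\le s)\le(C_1s)^{Kn}\qquad(s>0).$$
For $s\le1$, this set of vectors contains an $s$-net of size at most $(3/s)^d$. Since $K>\gamma$, we can fix $s$ so small that $(3/s)^d(2C_0C_1s)^{Kn}\to0$. With high probability, $\|S^{1/2}v\|$ then exceeds $2C_0s$ on the net, and hence $C_0s$ on the whole set. ∎

### A.3 Deleting one sample

Fix an auxiliary ridge $\epsilon>0$. Constants in A.3 and A.4 may depend on it. Let $g=g_\epsilon>0$ solve
$$\epsilon g+\sum_k\frac{gw_k^\infty}{1+gw_k^\infty}=\gamma.\tag{3}$$
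Put
$$Q=(S+\epsilon I)^{-1},\quad Q_1=\big(S-\tfrac1nA_1^*A_1+\epsilon I\big)^{-1},\quad G=\tfrac1nA_1Q_1A_1^*,\quad\Lambda=\operatorname{diag}(w_k).$$

**Lemma 4.** $\mathbb E\|G-g\Lambda\|_*\to0$.

*Proof.* A superscript $\circ$ denotes the same object built from $D_k$ in place of $R_k$. We have $\mathbb E\|A_i\|_F^2=\mathbb E\|A_i^\circ\|_F^2=d$. Lemma 2 gives $\mathbb E\|A_i-A_i^\circ\|_F^2=o(d)$. By Cauchy–Schwarz and the resolvent identity, $\mathbb E\|Q_1-Q_1^\circ\|_*=o(d)$.

Fix $k,l$. Given $Q_1$, the entry $G_{kl}$ is a Gaussian quadratic form with variance $O(1/n)$. Taking its conditional mean and using these estimates,
$$G_{kl}=\frac{\sqrt{w_kw_l}}n\operatorname{tr}(D_kQ_1^\circ D_l^*)+o_{L^1}(1).$$
Deleting sample $i$ changes $Q_1^\circ$ by at most $\|z_i\|^2/(n\epsilon^2)$ in trace norm. By Efron–Stein, the normalized trace above has variance $O(1/n)$.

Since $A_i^{\circ*}A_i^\circ=z_iz_i^\top\odot B/\beta$, the law of $Q_1^\circ$ is invariant under pixel translations. So $\mathbb EQ_1^\circ$ has constant diagonal, and
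$$G_{kl}=g_Nw_k1_{k=l}+o_{L^1}(1),\qquad g_N:=\tfrac1n\mathbb E\operatorname{tr}Q_1^\circ=O(1).$$

For any fixed finite set $\mathcal F$ of frequencies, Lemma 2 gives
$$\sum_{k\notin\mathcal F}\mathbb EG_{kk}\le\frac1{n\epsilon}\sum_{k\notin\mathcal F}w_k\|R_k\|_F^2\le\frac{2\gamma}\epsilon\sum_{k\notin\mathcal F}w_k^\infty+o(1).$$
In a positive semidefinite matrix, the trace norm of an off-diagonal block is at most the geometric mean of the traces of the two diagonal blocks. Letting $\mathcal F$ increase proves $\mathbb E\|G-g_N\Lambda\|_*\to0$.

It remains to identify $g_N$. Woodbury's identity gives $\frac1nA_1QA_1^*=G(I+G)^{-1}$. Taking expectations in $d=\operatorname{tr}Q(S+\epsilon I)$ therefore yields
$$\frac dn=\frac\epsilon n\mathbb E\operatorname{tr}Q+\mathbb E\operatorname{tr}G(I+G)^{-1}=\epsilon g_N+\sum_k\frac{g_Nw_k}{1+g_Nw_k}+o(1).$$
The left side of (3) has derivative at least $\epsilon$ in $g$, so $g_N\to g$. ∎

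### A.4 The risk with a ridge

In A.4 and A.5, we write
$$h_k=\frac{gw_k}{1+gw_k},\quad V=\sum_kh_k(1-h_k),\quad H=\sum_kh_kR_k^*R_k,\quad\bar v=h_0(H+\epsilon gI)^{-1}R_0^\top b .$$
Since $\mathbf R$ is an isometry, $\frac g{1+g}I\preceq H\preceq gI$.

Let $\hat v$ minimize $\frac1n\sum_i\|Y_i-A_iv\|^2+\epsilon\|v\|^2$, and let $\hat v_1$ minimize it with the first summand deleted. Comparison with $v=0$ bounds all moments of $\|\hat v\|$ and $\|\hat v_1\|$. Define the residuals $\rho=Y_1-A_1\hat v$ and $\tilde\rho=Y_1-A_1\hat v_1$. By independence, $\|\tilde\rho\|$ also has bounded moments. The normal equations give
$$\hat v-\hat v_1=\tfrac1nQ_1A_1^*\rho,\qquad\rho=(I+G)^{-1}\tilde\rho .$$
Consequently, for every real vector $u$,
$$\|\hat v-\hat v_1\|^2\le\frac{\|\tilde\rho\|^2}{\epsilon n},\qquad|u^\top(\hat v-\hat v_1)|\le\frac1n\|A_1Q_1u\|\,\|\tilde\rho\|.\tag{4}$$

Efron–Stein and (4) imply
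$$\|\operatorname{Cov}(\hat v)\|=O(1/n),\qquad\operatorname{Var}\mathcal E(\hat v)=O(1/n).\tag{5}$$
For the second bound, expand $\mathcal E$ around $\hat v_1$ and take $u=R_0^\top(R_0\hat v_1-b)$, which is independent of the first sample.

Let $J=(I+g\Lambda)^{-1}$. Since $\|(I+G)^{-1}-J\|\le\min(1,\|G-g\Lambda\|)$, Lemma 4 gives $\rho=J\tilde\rho+o_{L^2}(1)$.

*The mean.* The normal equation is
$$\epsilon\hat v=\frac1n\sum_iA_i^*(Y_i-A_i\hat v).\tag{6}$$
By exchangeability, uniformly over deterministic unit vectors $u$,
$$\epsilon u^\top\mathbb E\hat v=\mathbb E\langle A_1u,J\tilde\rho\rangle+o(1)=\frac1gu^\top\big(h_0R_0^\top b-H\,\mathbb E\hat v_1\big)+o(1).$$
Together with (4), this proves $\|\mathbb E\hat v-\bar v\|\to0$.

*The fluctuation.* Let $\xi=\hat v-\mathbb E\hat v$ and $\nu=\mathbb E\|\xi\|^2$. By (5) and Lemma 2,
$$\mathbb E\|(\mathbf R-\mathbf D)\xi\|^2\le\|\operatorname{Cov}(\hat v)\|\,\|\mathbf R-\mathbf D\|_F^2\to0 .$$
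Each $D_k$ is unitary and $\mathbb Ee_k(\hat v)=e_k(\mathbb E\hat v)+\mathbb E\|R_k\xi\|^2$. Thus Cauchy–Schwarz gives
$$\sum_kw_k\big|\mathbb Ee_k(\hat v)-e_k(\bar v)-\nu\big|\to0.\tag{7}$$
By (4), the same holds with $\hat v_1$ in place of $\hat v$.

Taking the inner product of (6) with $\hat v$ gives $\epsilon\mathbb E\|\hat v\|^2=\mathbb E\langle Y_1-\rho,\rho\rangle$. We replace $\rho$ by $J\tilde\rho$, integrate over the first sample, multiply by $g$, and use (7). The result is
$$\epsilon g(\|\bar v\|^2+\nu)=h_0\big(\sigma^2+\|b\|^2-b^\top R_0\bar v\big)-\sum_kh_k(1-h_k)e_k(\bar v)-\nu V+o(1).$$
By the definition of $\bar v$,
$$h_0\big(\sigma^2+\|b\|^2-b^\top R_0\bar v\big)=\sum_kh_ke_k(\bar v)+\epsilon g\|\bar v\|^2 .$$
Hence $\nu(V+\epsilon g)=\sum_kh_k^2e_k(\bar v)+o(1)$. Using (5) and the term $k=0$ of (7), we conclude that
$$\mathcal E(\hat v)=\mathcal E(\bar v)+\frac{\sum_kh_k^2e_k(\bar v)}{V+\epsilon g}+o_P(1).\tag{8}$$

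### A.5 Removing the ridge

On the event of Lemma 3, the unpenalized minimizer $\hat v^0$ is unique, and
$$\|\hat v^0\|^2\le\frac1{cn}\sum_i\|Y_i\|^2=O_P(1),\qquad\|\hat v^0-\hat v\|\le\frac\epsilon c\|\hat v^0\| .$$
As $\epsilon\downarrow0$, the solution of (3) increases to $g_0=\sum_l\mu_l/\tau$.

The deterministic part of (8) is Lipschitz in $(\epsilon,g)$ near $(0,g_0)$, uniformly in $N$. This follows from $|\partial_gh_k|\le w_k$, the bounds on $H$, and $V\ge h_0(1-h_0)$. At $(\epsilon,g)=(0,\beta/\tau)$, the weights $h_k$ become $h_{k,N}$, and $\bar v$ corresponds to $\bar\theta$. Since $\beta/\tau\to g_0$, letting $N\to\infty$ and then $\epsilon\downarrow0$ proves Theorem 1. ∎

## B Proof of Theorem 2

**(a)** Let $s(\omega)$ be the eigenvalue of $\Sigma$ at frequency $\omega$. In the Fourier basis, we must bound
$$\sum_k\mu_{k,N}\,\frac{s(\omega+k)}{s(\omega)} .$$
Fix $\delta>0$ and consider $|\omega_1|,|\omega_2|\ge\delta N$. This excludes a fraction at most $4\delta+o(1)$ of the frequencies.

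For terms with $|\omega+k|\ge\delta N/2$, measured modulo $N$, the ratio is bounded by a constant $C_\delta$. For each fixed $k$, it tends to one uniformly in $\omega$. By $\ell^1$ convergence, these terms contribute at most $\beta+o(1)$.

In the remaining terms, both coordinates of $k$ are at distance at least $\delta N/2$ from $N\mathbb Z$. By (1), all such $k$ together have weight $O(N^{2-2\kappa})$. The average contribution of these terms over $\omega$ is therefore at most
$$C_\delta\,N^{-2}\,N^{2-2\kappa}\,N^p\sum_{\omega'}\langle\omega'\rangle^{-p}=O\big(N^{\max(p,2)-2\kappa}\log N\big)\to0 .$$
Markov's inequality, followed by $\delta\downarrow0$, proves invisibility.

**(b)** Let $\hat\Sigma=\frac1n\sum_ix_ix_i^\top$, and define
$$\Pi=\sum_{k\ne0}\mu_{k,N}D_k^*\hat\Sigma D_k,\qquad Z=\mu_0\hat\Sigma+\Pi=\hat\Sigma\odot B .$$
A union bound gives $\max_j|\hat\Sigma_{jj}-1|=o_P(1)$. By the Schur product theorem, $Z\succeq\lambda_{\min}(B)\operatorname{diag}(\hat\Sigma)$. By (1), $\lambda_{\min}(B)\ge c'dN^{-2\kappa}$. Averaging this lower bound on $Z$ with $Z\succeq\mu_0\hat\Sigma$, we obtain with high probability
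$$Z\succeq\frac{\mu_0}2(\hat\Sigma+\ell I),\qquad\ell=c''dN^{-2\kappa}.$$
Since $s(\omega)\le d\langle\omega\rangle^{-p}$ and $p>2$,
$$d_\ell:=\operatorname{tr}\Sigma(\Sigma+\ell I)^{-1}\le C\sum_\omega\min\big(1,N^{2\kappa}\langle\omega\rangle^{-p}\big)=O(n^{2\kappa/p})=o(n).$$

For $n$ Gaussian samples with covariance $\Omega$, it is shown in [22] that
$$\mathbb E\|\hat\Omega-\Omega\|\le C\Big(\sqrt{\|\Omega\|\operatorname{tr}\Omega/n}+\operatorname{tr}\Omega/n\Big).$$
Applying this to $(\Sigma+\ell I)^{-1/2}x_i$ gives $Z\succeq\frac{\mu_0}4(\Sigma+\ell I)$ with high probability.

By Lemma 1,
$$\hat\theta-\theta_*=-Z^{-1}\Pi\theta_*+\frac{\sigma\mu_0}nZ^{-1}\sum_i\varepsilon_ix_i .$$
Given the inputs, the squared $\Sigma$-norm of the second term has mean
$$\frac{\sigma^2\mu_0^2}n\operatorname{tr}(\Sigma Z^{-1}\hat\Sigma Z^{-1})\le\frac{\sigma^2\mu_0}n\operatorname{tr}(\Sigma Z^{-1})\le\frac{4\sigma^2d_\ell}n .$$
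This proves the bound on $\mathcal E_{\rm noise}$. Since $0\preceq\Pi\preceq Z$, the squared $\Sigma$-norm of the first term is at most
$$\frac4{\mu_0}\theta_*^\top\Pi\theta_*\le8\max_j\hat\Sigma_{jj}\,\|\theta_*\|_1^2\sum_{k\ne0}\mu_k .$$
The triangle inequality completes the proof. ∎

## C Proof of Theorem 3

Let $V=\sum_kh_k(1-h_k)$ and $\mathcal N(t)=\#\{k:\mu_k>t\}$.

**Lemma 5.** *If $\mathcal N(t)\sim Ct^{-1/\kappa}\log^j(1/t)$ as $t\downarrow0$, where $C>0$, $\kappa>1$ and $j\in\{0,1\}$, then $\gamma\mathcal V(\gamma)\to\kappa$. Moreover, for every mask,*
$$\int_0^\Gamma\mathcal V(\gamma)\,d\gamma=\log\Big(1+\frac{\mu_0}{\tau(\Gamma)}\Big)-h_0(\Gamma).\tag{9}$$

*Proof.* Integrating term by term,
$$\gamma=\int_0^\infty\frac{\mathcal N(\tau s)}{(1+s)^2}\,ds,\qquad V=\int_0^\infty\mathcal N(\tau s)\,\frac d{ds}\frac s{(1+s)^2}\,ds .$$
As $\tau\downarrow0$, the ratio $\mathcal N(\tau s)/\mathcal N(\tau)$ tends to $s^{-1/\kappa}$. It is at most $1$ for $s\ge1$, and at most $C's^{-1/\kappa}(1+\log(1/s))$ for $s<1$. Dominated convergence and integration by parts give $V/\gamma\to1/\kappa$. Also $h_0\to1$, which proves the first claim.

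For (9), put $x=\mu_0/\tau$. Then $d\gamma=V\,dx/x$, so $\mathcal V\,d\gamma=x(1+x)^{-2}dx$. ∎

Dilution multiplies each $\mu_k$ with $k\ne0$ by $q$, so it suffices to treat undiluted masks. Put $f_s(x)=\sin(\pi sx)/(\pi x)$, with $f_s(0)=s$.

**CutMix and HMix.** Let $s$ be the side of the square and $\Delta$ the jump across its edge. For $k\ne0$,
$$\mu_k=2\,\mathbb E\big[\Delta^2f_s(k_1)^2f_s(k_2)^2\big].$$
The measure $\mathbb E[\Delta^2;\,s\in\cdot\,]$ has a density that is bounded below on some interval. For every nonzero integer $l$, the set $\{s\in[0,1]:|\sin\pi sl|\le\eta\}$ has length at most $\eta$. Taking $\eta$ small gives
$$\mu_k\asymp\langle k_1\rangle^{-2}\langle k_2\rangle^{-2}.$$
This implies both hypotheses of Theorem 2 with $\kappa=2$.

Expand the product of squared sines into cosines. The Riemann–Lebesgue lemma shows that $k_1^2k_2^2\mu_k\to\mathbb E\Delta^2/(2\pi^4)$ as $\min(|k_1|,|k_2|,|k_1\pm k_2|)\to\infty$. Frequencies where this minimum is below a fixed bound contribute $O(t^{-1/2})$ to $\mathcal N(t)$. Since $\#\{k:0<|k_1k_2|\le X\}\sim4X\log X$, we obtain $\mathcal N(t)\sim Ct^{-1/2}\log(1/t)$. Lemma 5 applies.

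**Rotated CutMix.** Let $\xi=|k|>0$. By symmetry, we may average over angles $\varphi\in[-\pi/4,\pi/4]$. Substituting $x=\xi\sin\varphi$ gives
$$\xi^3\mu_k=\frac4{\pi^5}\int_{|x|\le\xi/\sqrt2}\frac{\mathbb E\big[\sin^2(\pi s\sqrt{\xi^2-x^2})\,\sin^2(\pi sx)\big]}{x^2(1-x^2/\xi^2)^{3/2}}\,dx>0 .$$
The integrand is at most $C\min(1,x^{-2})$. Since $s$ has a density, Riemann–Lebesgue and dominated convergence give $\xi^3\mu_k\to2\mathbb Es/\pi^3$. Both hypotheses hold with $\kappa=3/2$, and Lemma 5 applies with $\mathcal N(t)\sim Ct^{-2/3}$.

**GMix.** For $k\ne0$, the Fourier transform of the Gaussian gives
$$\mu_k=2\,\mathbb E\big[(1-\lambda)^2e^{-4\pi(1-\lambda)|k|^2}\big]>0 .$$
The density of $1-\lambda$ at $x$ is asymptotic to a constant times $x^{\alpha-1}$ as $x\downarrow0$. Hence $\mu_k\sim C|k|^{-4-2\alpha}$. Both hypotheses hold with $\kappa=2+\alpha$, and Lemma 5 applies with $\mathcal N(t)\sim C't^{-1/(2+\alpha)}$.

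**GMix with a fixed ratio.** The spectrum now decays faster than every power, so Theorem 2(a) applies to every $p$. Put $c=4\pi(1-\lambda)$ and write $\tau=2(1-\lambda)^2e^{-cx}$. Then
$$h_k=\big(1+e^{c(|k|^2-x)}\big)^{-1}\qquad(k\ne0).$$
Counting lattice points in discs gives $\gamma\sim\pi x$. The right side of (9) is $cx+O(1)$, so the average of $\mathcal V$ tends to $c/\pi=4(1-\lambda)$.

Let $r_2(l)=\#\{k:|k|^2=l\}$. This function is unbounded, and it is $O(l^\eta)$ for every $\eta>0$. At $x=l$ we have $V\ge r_2(l)/4$, which gives $\liminf\mathcal V=0$.

Richards [23] proved that consecutive sums of two squares $l_i<l_{i+1}$ satisfy $\limsup(l_{i+1}-l_i)/\log l_i\ge1/4$. So there are arbitrarily large $x$ at distance at least $\frac1{10}\log x$ from every $|k|^2$. For these $x$,
$$V\le\frac\tau{\mu_0}+\sum_{l\ge1}r_2(l)e^{-c|l-x|}\le x^{-c/10+o(1)} .$$
Since $h_0\to1$, we get $\limsup\mathcal V=\infty$. ∎

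## D Proof of Theorem 4

Since $M$ takes values in $[0,1]$, every shift $z$ satisfies
$$\sum_k\mu_k(1-\cos2\pi k\cdot z)=\mathbb E\|M(\cdot+z)-M\|_{L^2}^2\le\mathbb E\|M(\cdot+z)-M\|_{L^1}\le|z|\,\mathbb E\operatorname{TV}(M).$$
Averaging over $z\sim\mathcal N(0,K^{-2}I)$ gives $\sum_{|k|\ge K}\mu_k\le C/K$. Theorem 2(a) therefore applies with $\kappa=3/2$.

Next, use $h_k\le1$ for $|k|<K$ and $h_k\le\mu_k/\tau$ otherwise. For $K\ge1$, this gives
$$\Gamma\le9K^2+\frac C{K\,\tau(\Gamma)} .$$
Taking $K=\sqrt{\Gamma/18}$ yields $1/\tau(\Gamma)\ge c\,\Gamma^{3/2}$ for large $\Gamma$. Equation (9) proves the integral bound. If $\limsup\gamma\mathcal V(\gamma)$ were below $3/2$, integration would contradict that bound. ∎
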